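# The Exact Privacy–Accuracy Tradeoff for Inference in Quantized Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server owns a quantized neural network, a user owns an input in $\mathbb R^n$, and they wish to evaluate the network while disclosing little to each other. Earlier information-theoretic work on this problem treats the retrieval of inner products. We determine the asymptotically optimal tradeoff for the output of the network itself, over all interactive protocols. The network has any fixed depth, any polynomial width $n^\kappa$, and uniformly random quantized weights. Suppose that the server may leak $n^\lambda$ bits, where $d<\lambda<d+1$ for an integer $d$ and $\lambda<\kappa+1$. Then the least mean squared error, as a function of the user's leakage, is a distortion–rate function of the data. The distortion measure is the order-$d$ Taylor remainder of the network's kernel. The features may be dependent, and two messages suffice to attain the optimum. For networks with one hidden layer, and for deep networks of width at most $n$, this settles every exponent $\lambda$ other than the integers and $\kappa+1$.

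## I. Introduction

A prediction service brings together two secrets: the provider's model and the customer's data. Cryptography can protect both under computational assumptions [13]. Against unbounded parties, very few functions can be computed with perfect privacy [15], so the question becomes how much each side must give up.

Raviv, Bitar and Yaakobi [18] and Deng, Ramkumar, Bitar and Raviv [7] posed this *private inference* (PI) question for models with weights in a finite set $A$. In their formulation, the server has a uniform weight vector $W\in A^n$ and publishes a query $Q$. It then recovers the inner product of $W$ with the data from $\ell$ linear projections sent by the user. They proved that
$$I(W;Q)\ge (n-\ell)\log|A|,$$
and attained this bound for $A=\{\pm1\}$. Deng and Raviv [8] allowed an error in the inner product, and gave a protocol and a lower bound for linear decoding.

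These works are motivated by neural networks, which they handle by retrieving the inner products of the first layer. That step is expensive. Hiding a constant fraction of the data dimensions forces exact retrieval to leak a constant fraction of the first layer. Worse, if the first layer has rank $n$, the inner products determine the data. Yet the parties need only the output of the network. We ask what this output costs when the protocol is unrestricted, and we answer with a formula.

Several lines of work are related. The interactive cost of estimating a correlation, which corresponds to a linear model, was studied in [14]. Ghorbani, Mei, Misiakiewicz and Montanari [12] showed that on the uniform sphere, kernel regression with between $n^d$ and $n^{d+1}$ samples fits a polynomial of degree $d$; see [9] for other data models. Learning a deep random network from linearly many samples was studied in [2], [5]. Our thresholds resemble those of [12]. However, we must handle arbitrary messages about the weights, and the conditional distribution of the data is itself shaped by the protocol.

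We use the kernel of a random network [6] and its interpretation as a branching process [16]. We regularize the data by a weak Gaussian observation, an idea from stochastic localization [10], [11]. Lemma 4 is a variant of the transportation and information inequalities of [17], [19].

Section II defines the problem and describes the results. Section III gives the protocol. Section IV proves the matching lower bound and evaluates it for standard data distributions. Section V lists the cases that remain open.

## II. Preliminaries

### A. Problem statement

Let $A\subset\mathbb R$ be a finite set whose uniform distribution has mean $0$ and variance $1$. After scaling, this includes $\{\pm1\}$, $\{0,\pm1\}$ and the perfect sets of [7]. Fix a depth $h\ge1$ and $\kappa>0$, and let $m=\lceil n^\kappa\rceil$. The server holds $W=(W_1,\dots,W_{h+1})$, where
$$W_1\in A^{m\times n},\qquad W_2,\dots,W_h\in A^{m\times m},\qquad W_{h+1}\in A^{1\times m}.$$
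As in [7], all entries are independent and uniform. The network is
$$z_1=W_1x,\qquad z_{l+1}=m^{-1/2}W_{l+1}\sigma(z_l),\qquad f_W(x)=z_{h+1}.$$
The activation $\sigma$ has finitely many discontinuities and at most linear growth. It is normalized so that $\mathbb E\sigma(\zeta)^2=1$ for a standard Gaussian $\zeta$. Scaled ReLU, sign and tanh all qualify.

The user holds a random unit vector $X\in\mathbb R^n$, independent of $W$. Our only further assumption is that $\mathbb E\sum_iX_i^4\to0$, meaning that no single feature dominates.

A *protocol* is any exchange of finitely many messages, possibly real-valued, using public and private randomness. Let $Q$ be the transcript, including the public randomness. At the end, the user outputs an estimate $\hat f(X,Q)$. We judge a protocol by three quantities:

- **Server leakage:** $I(W;Q\mid X)$.
- **User leakage:** $I(X;Q\mid W)$.
- **Error:** $\mathbb E(f_W(X)-\hat f)^2$. For scale, $\mathbb Ef_W(X)^2\to1$.

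Each message depends only on the preceding transcript and on one party's input and coins. By induction, $W$ and $X$ are independent given $Q$; this is the usual rectangle property [1]. The two leakages therefore equal $I(W;Q)$ and $I(X;Q)$.

Protocols in which the server computes the estimate are covered too. The server can clip the estimate to $[-n,n]$ and send it with precision $1/n$. This costs $O(\log n)$ bits and adds $o(1)$ to the root mean squared error.

### B. Our contributions

Let $\sigma_0,\sigma_1,\dots$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. The *kernel* of the network is the $h$-fold composition of $q\mapsto\sum_r\sigma_r^2q^r$, which we write as $\xi(q)=\sum_pc_pq^p$. Here $c_p\ge0$ and $\sum_pc_p=1$. For an integer $d\ge0$, define
$$\rho_d(q)=\sum_pc_p\Pr\big(\mathrm{Bin}(p,1-q)>d\big)=1-\sum_{k=0}^d\frac{\xi^{(k)}(q)}{k!}(1-q)^k,$$
where the second expression is for $q<1$. The function $\rho_d$ is continuous and nonincreasing on $[0,1]$. The associated distortion–rate function of the data is
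$$D_{d,n}(R)=\inf\Big\{\mathbb E\rho_d\big(\langle X,Y\rangle^2\big):\ \|Y\|=1,\ I(X;Y)\le Rn\Big\}.$$

Let $\mathcal E_n(\lambda,R)$ be the infimum of the error over all protocols with server leakage at most $n^\lambda$ and user leakage at most $Rn$. Our main result, Theorem 3, is that
$$\mathcal E_n(\lambda,R)=D_{\lfloor\lambda\rfloor,n}(R)+o(1)$$
for every $R>0$ and every noninteger $\lambda\in(0,\kappa+1)$.

In this range, the alphabet and the width do not affect the tradeoff, and more than two messages do not help. Raising the server's leakage from $n^{d+0.01}$ to $n^{d+0.99}$ gains nothing. Theorem 4 gives explicit formulas for spherical and binary data. It also treats the user-privacy metric of [7]: with $\alpha n$ projections of spherical data, the optimal error tends to $\rho_d(\alpha)$.

### C. Notations

Vectors are columns and logarithms are in base 2. For a set $S$, $u|_S$ denotes a subvector, and $U|_S$ denotes the submatrix with columns in $S$. The entrywise product is $\odot$. We write $\|\cdot\|$ for the Euclidean norm of vectors and tensors, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ for the operator and Hilbert–Schmidt norms. For a probability measure $\mu$, let $\|g\|_\mu^2=\mathbb E_\mu\|g\|^2$. The orthogonal projection onto $\mathcal V$ is $P_{\mathcal V}$.

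Asymptotic notation refers to $n\to\infty$ with all other parameters fixed. We write $\Xi\prec b$ if $(\mathbb E|\Xi|^p)^{1/p}\le n^{o(1)}b$ for every fixed $p$. Such bounds can be added and multiplied. When they hold uniformly, they also pass to averages and to maxima of polynomially many variables.

We use Khintchine's inequality in the form $\mathbb E|\langle w,u\rangle|^p\le C_p\|u\|^p$, for fixed $u$ and uniform $w\in A^N$.

## III. The Taylor protocol

The user sends a direction $y$ that is correlated with $x$. The server replies with a degree-$d$ Taylor expansion around the line through $y$. The network need not be differentiable, so we first replace it by a polynomial.

### A. Preliminaries

Fix an integer $t>d$. Partition $[m]$ into nearly equal blocks $S'_1,\dots,S'_t$, and $[n]$ into nearly equal blocks $S_1,\dots,S_t$. Let $\pi_b(x)=\|x|_{S_b}\|^2$. By averaging over random partitions of $[n]$, we may choose one for which
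$$\mathbb E\sum_b\pi_b(X)^2\le\frac1t+\mathbb E\sum_iX_i^4. \tag{1}$$

A *tree of level $l$* is a finite unordered rooted tree whose root has level $l$, and in which the children of a node of level $j$ have level $j-1$. Nodes of level $0$ are *inputs* and have no children. The other nodes are *neurons*, and they may also have no children. Every node has a label in $[t]$, and **nodes of the same level have distinct labels**. There are thus finitely many trees of each level.

For a tree $T$ of level $l\le h$ with root label $b$, define
$$u_T(x)=\begin{cases}W_1|_{S_b}\,x|_{S_b},&l=0,\\[2pt] m^{-1/2}\,W_{l+1}|_{S'_b}\,(u_{T_1}\odot\cdots\odot u_{T_r})|_{S'_b},&l\ge1.\end{cases}$$
Here $T_1,\dots,T_r$ are the subtrees below the root, and the empty product is the all-ones vector. Let $\gamma_T=\prod_v\sqrt{r_v!}\,\sigma_{r_v}$, where $v$ runs over the neurons of $T$ and $r_v$ is the number of children of $v$. Set
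$$F_W(x)=\sum_{T\text{ of level }h}\gamma_Tu_T(x).$$
This polynomial is affine in each individual weight. Each of its monomials in $x$ uses at most one variable from each block $S_b$.

Let $\mathcal H=\bigoplus_{p=0}^t(\mathbb R^n)^{\otimes p}$ and $\Phi(x)=(\sqrt{c_p}\,x^{\otimes p})_{p\le t}$. The following lemma is proved in the Appendix.

**Lemma 1.**

(i) *We have $F_W(x)=\langle\psi_W,\Phi(x)\rangle$ for a vector $\psi_W\in\mathcal H$ with $\mathbb E\psi_W=0$, $\mathbb E\psi_W\psi_W^\top\preceq I$ and $\|\psi_W\|\le n^{O(1)}$. Each moment of $f_W(x)$ and of $F_W(x)$ is bounded uniformly in $n$ and $\|x\|\le1$.*

(ii) *There are constants $\delta_t$, tending to $0$ as $t\to\infty$, such that*
$$\mathbb E(f_W(X)-F_W(X))^2\le\delta_t+o(1),\qquad \mathbb EF_W(X)^2\ge1-\delta_t-o(1).$$

For a unit vector $y$, let $\mathcal V_y\subseteq\mathcal H$ be the span of the tensors $v_1\otimes\cdots\otimes v_p$ in which all but at most $d$ factors equal $y$. Then $\dim\mathcal V_y=O(n^d)$. Write $P_y=P_{\mathcal V_y}$.

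For a unit vector $x$, split each factor of $x^{\otimes p}$ into its components along $y$ and orthogonal to $y$. The resulting terms are mutually orthogonal, and $P_y$ keeps exactly those with at most $d$ orthogonal components. Hence
$$\|\Phi(x)-P_y\Phi(x)\|^2\le\rho_d(\langle x,y\rangle^2),\qquad \|P_y\Phi(x)\|^2\le1-\rho_d(\langle x,y\rangle^2). \tag{2}$$

### B. The protocol

Fix a channel from $X$ to a unit vector $Y$.

i) The user samples $Y$ and sends it.

ii) The server sends the coordinates of $P_Y\psi_W$ in an agreed orthonormal basis of $\mathcal V_Y$, rounded to multiples of $n^{-d-1}$. Call the rounded vector $\tilde\psi$.

iii) The user outputs $\langle\tilde\psi,\Phi(X)\rangle$.

### C. Merit of the protocol

**Theorem 1.** *The Taylor protocol has user leakage $I(X;Y)$ and server leakage $O(n^d\log n)$. The square root of its error is at most*
$$\big(\mathbb E\rho_d(\langle X,Y\rangle^2)\big)^{1/2}+\sqrt{\delta_t}+o(1).$$

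*Proof.* The reply is a function of $(W,Y)$ and consists of $O(n^d)$ numbers of $O(\log n)$ bits each. This gives both leakage claims. Since $\psi_W$ is independent of $(X,Y)$, Lemma 1(i) and (2) give
$$\mathbb E\big(F_W(X)-\langle P_Y\psi_W,\Phi(X)\rangle\big)^2\le\mathbb E\|\Phi(X)-P_Y\Phi(X)\|^2\le\mathbb E\rho_d(\langle X,Y\rangle^2).$$
Rounding changes the output by $o(1)$. Lemma 1(ii) completes the proof. ∎

## IV. Bounds and optimality of the protocol

Fix an integer $d\ge0$ and $0<\lambda<\min\{d+1,\kappa+1\}$. Consider any sequence of protocols with $I(W;Q)\le n^\lambda$.

The lower bound has three steps. First, after a little extra information about $X$ is revealed, a polynomial can be stably reconstructed from its average derivatives (Lemma 2). Second, the average derivatives of $F_W$ of order above $d$ behave as though $W$ were independent of the transcript (Lemma 6). Third, no subspace of dimension $O(n^d)$ captures more of $\Phi(X)$ than a suitable $\mathcal V_Y$ does (Lemma 3).

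### A. Technical lemmas for the data

Fix $\epsilon>0$. Let $B$ be a standard Brownian motion in $\mathbb R^n$, and let $s$ be uniform on $[0,\epsilon]$. Take them independent of each other and of $(W,X,Q)$. Put
$$G_u=uX+B_u/\sqrt n,\qquad Z=\big(Q,s,(G_u)_{u\le s}\big).$$
Then $W$ and $X$ are independent given $Z$, and $I(W;Z)=I(W;Q)$. The Gaussian channel capacity formula gives
$$I(X;Z\mid Q)\le\tfrac n2\log(1+\epsilon)\le\epsilon n. \tag{3}$$
Let $\mu$ be the law of $X$ given $Z$, and let $\bar x$ be its mean. Set $Y=\bar x/\|\bar x\|$, or any fixed unit vector if $\bar x=0$. Note that $Y$ does not depend on $t$.

For a scalar or vector-valued polynomial $g$, let $J_kg=n^{-k/2}\nabla^kg$, so that $J_jJ_k=J_{j+k}$. For $k\le p$, the tensor $J_k(x^{\otimes p})$ is a sum of at most $p!$ index permutations of
$$(I/\sqrt n)^{\otimes k}\otimes x^{\otimes(p-k)}. \tag{4}$$
Thus $J_k\Phi$ is bounded and Lipschitz on the unit ball, with constants independent of $n$. By Lemma 1(i), for $x,x'$ in that ball,
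$$\mathbb E\|J_kF_W(x)\|^2\le C_t,\qquad \mathbb E\|J_kF_W(x)-J_kF_W(x')\|^2\le C_t\|x-x'\|^2. \tag{5}$$
Constants denoted $C_t$ never depend on the parameter $\eta$ below.

**Lemma 2.** *For every $\eta>0$ there are linear maps $L_k:(\mathbb R^n)^{\otimes k}\to L^2(\mu)$, $0\le k\le t$, determined by $Z$, with the following properties. The map $L_0$ sends a number to the corresponding constant function, and $\|L_k\|_{\rm op}\le C(t,\epsilon,\eta)$. If $g$ is a random polynomial of degree at most $t$ that is independent of $(X,s,B)$ given $Q$, then*
$$\mathbb E\Big\|g-\sum_{k=0}^tL_k(\mathbb E_\mu J_kg)\Big\|_\mu^2\le\eta\sum_{k=0}^t\mathbb E\|J_kg(X)\|^2.$$

Summing over coordinates gives the same statement for vector-valued $g$, with $L_k$ applied to each coordinate.

*Proof.* We use induction on $t$, the case $t=0$ being trivial. Let $\tau=\epsilon\eta/4$ and
$$U=(G_{s+\tau}-G_s)/\tau=X+\zeta/\sqrt{\tau n}.$$
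Here $\zeta$ is a standard Gaussian vector independent of $(X,Z,g)$. Condition on $(Z,g)$. The law of $X$ is then still $\mu$.

Let $\zeta'$ be another independent standard Gaussian vector. Define the real polynomial
$$g^\sharp(u)=\mathbb E_{\zeta'}\,g\big(u+\mathrm i\zeta'/\sqrt{\tau n}\big).$$
Taylor's formula at $X$ gives
$$g^\sharp(U)=g(X)+\sum_{k=1}^t\frac{\tau^{-k/2}}{k!}\langle J_kg(X),H_k(\zeta)\rangle, \tag{6}$$
where $H_k(\zeta)=\mathbb E_{\zeta'}(\zeta+\mathrm i\zeta')^{\otimes k}$ is the Hermite tensor. It satisfies $\mathbb E\langle v,H_k(\zeta)\rangle^2\le k!\|v\|^2$ for every tensor $v$.

For a function $\phi$ of $(X,\zeta)$, put
$$\mathcal K\phi=\mathbb E\big[\phi-\mathbb E[\phi\mid U]\,\big|\,X\big].$$
The map $\mathcal K$ is an $L^2$ contraction that does not depend on $g$, and it annihilates functions of $U$. Applying it to (6) yields
$$g=\mathbb E_\mu g+e+\sum_{k=1}^t\mathcal P_k(J_kg), \tag{7}$$
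where
$$e=\mathbb E\big[\mathbb E[g(X)\mid U]-\mathbb E_\mu g\,\big|\,X\big],\qquad \mathcal P_k\phi=-\frac{\tau^{-k/2}}{k!}\,\mathcal K\langle\phi(X),H_k(\zeta)\rangle.$$
As a map between $L^2(\mu)$ spaces, $\mathcal P_k$ has norm at most $\tau^{-k/2}$.

Now remove the conditioning. The process $\mathbb E[g(X)\mid g,Q,(G_{u'})_{u'\le u}]$ is a martingale in $u$. Its second moment $v(u)$ lies between $0$ and $\mathbb Eg(X)^2$. By Jensen's inequality and orthogonality of martingale increments,
$$\mathbb E\|e\|_\mu^2\le\frac1\epsilon\int_0^\epsilon\big(v(u+\tau)-v(u)\big)\,du\le\frac\tau\epsilon\,\mathbb Eg(X)^2=\frac\eta4\,\mathbb Eg(X)^2.$$

For $k\ge1$, the polynomial $J_kg$ has degree at most $t-1$. Apply the induction hypothesis to it, with a parameter $\eta'$ such that $\sqrt{\eta'}\sum_{k=1}^t\tau^{-k/2}\le\sqrt\eta/2$. Substitute the resulting approximations in (7), and let $L_j$ collect the terms that involve $\mathbb E_\mu J_jg$. The norm bounds and the error bound follow from the triangle inequality. ∎

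The next lemma plays the role that counting the points of $A^n$ in a subspace plays in [7].

**Lemma 3.** *If $\mathcal V\subseteq\mathcal H$ is determined by $Z$ and $\dim\mathcal V=O(n^d)$, then*
$$\mathbb E\|P_{\mathcal V}\Phi(X)\|^2\le1-\mathbb E\rho_d(\langle X,Y\rangle^2)+o(1).$$

*Proof.* Let $\Sigma$ be the covariance matrix of $\mu$. Apply Lemma 2 to $g(x)=x$. It gives a vector-valued function $e$ with $\mathbb E\|e\|_\mu^2\le2\eta$ such that, for every unit vector $v$,
$$\langle v,x-\bar x\rangle=n^{-1/2}L_1v+\langle v,e\rangle\quad\text{in }L^2(\mu).$$
Therefore $\mathbb E\|\Sigma\|_{\rm op}\le4\eta+o(1)$. As $\eta$ is arbitrary, $\mathbb E\|\Sigma\|_{\rm op}\to0$.

For any function $\phi$ with $\|\phi\|_\mu\le1$, Cauchy–Schwarz in each coordinate of $\phi$ gives
$$\|\mathbb E_\mu[(X-\bar x)\otimes\phi]\|^2\le\|\Sigma\|_{\rm op}.$$
Taking $\phi=X^{\otimes(j-1)}$ and using induction on $j$, we get $\|\mathbb E_\mu X^{\otimes j}-\bar x^{\otimes j}\|\le j\|\Sigma\|_{\rm op}^{1/2}$. By (4), it follows that $\mathbb E\|\mathbb E_\mu J_k\Phi-J_k\Phi(\bar x)\|^2\to0$.

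Lemma 2, applied to $\Phi$, now gives $\Phi=\Phi_{\rm low}+\Phi_{\rm high}+e'$, where $\mathbb E\|e'\|_\mu^2\le C_t\eta+o(1)$ and
$$\Phi_{\rm low}=\sum_{k\le d}L_k\big(J_k\Phi(\bar x)\big),\qquad \Phi_{\rm high}=\sum_{k>d}L_k(\mathbb E_\mu J_k\Phi).$$
Since $\bar x$ is a multiple of $Y$, the function $\Phi_{\rm low}$ takes values in $\mathcal V_Y$. For a unit vector $\psi\in\mathcal H$, we have $\|J_k\langle\psi,\Phi\rangle\|\le C_tn^{-k/2}$ on the unit ball. Hence $\|\langle\psi,\Phi_{\rm high}\rangle\|_\mu^2=O(n^{-d-1})$, uniformly in $\psi$.

Let $P$ be the projection onto the orthogonal complement of $\mathcal V_Y$ in $\mathcal V+\mathcal V_Y$. Then $P\Phi_{\rm low}=0$. Since $P$ has rank $O(n^d)$, we also have $\|P\Phi_{\rm high}\|_\mu^2=O(1/n)$. As $\eta$ is arbitrary, $\mathbb E\|P\Phi\|_\mu^2\to0$. Finally, $\|P_{\mathcal V}\Phi\|^2\le\|P_Y\Phi\|^2+\|P\Phi\|^2$, and (2) applies. ∎

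### B. Technical lemmas for the weights

For a function $\phi$ on $A^N$, let $\operatorname{osc}_e\phi$ be its maximum minus its minimum when entry $e$ varies and all other entries are fixed. The next two lemmas are proved in the Appendix.

**Lemma 4.** *Let $V$ be uniform on $A^N$ and jointly distributed with a random variable $\Xi$. Let $V'$ be uniform and independent of both. Form $V^u$ by independently taking each entry from $V$ with probability $u$, and from $V'$ otherwise. Then, whenever the expectations are finite,*
$$|\mathbb E\phi(V,\Xi)-\mathbb E\phi(V',\Xi)|^2\le I(V;\Xi)\,\sup_{u\in[0,1]}\mathbb E\sum_e\big(\operatorname{osc}_e\phi(V^u,\Xi)\big)^2.$$

Differentiating $u_T$ with respect to $x_i$, for $i\in S_b$, replaces the input $W_1|_{S_b}x|_{S_b}$ by column $i$ of $W_1$. (The result is zero if $T$ has no input labeled $b$.) We call such an input *open*, and the undifferentiated inputs *closed*.

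For $V\in A^{m\times n}$, define $\mathcal J_k(V,W,x)$ by the same formula as $J_kF_W(x)$, except that the columns at open inputs are taken from $V$. Thus $\mathcal J_k(W_1,W,x)=J_kF_W(x)$. We write $\partial_V$ and $\partial_W$ for Jacobians with respect to these weights.

**Lemma 5.** *Let $k\ge1$, and obtain $V$ from $W_1$ by independently resampling each entry with some common probability. Uniformly in that probability and in $\|x\|\le1$,*
$$\|\partial_WJ_kF_W(x)\|_{\rm op}^2\prec n^{-k}+\frac1m,\qquad \|\partial_V\mathcal J_k(V,W,x)\|_{\rm op}^2\prec n^{-k}+\frac1{mn}.$$
*Moreover, $\|\mathcal J_k(V,W,x)\|\prec1$, and both Jacobians have Hilbert–Schmidt norm $\prec1$.*

The extra factor $1/n$ in the second bound is what lets us handle leakage up to the size of the first layer.

Let $W'$ be a copy of $W$ that is independent of everything else. Define the average high-order derivatives
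$$\bar J=(\mathbb E_\mu J_kF_W)_{d<k\le t},\qquad \bar J'=(\mathbb E_\mu J_kF_{W'})_{d<k\le t}.$$

**Lemma 6.** *Let $M$ be a linear map into a Hilbert space and let $v$ be a vector in that space, both determined by $Z$. If $\|M\|_{\rm op}=O(1)$ surely and $\mathbb E\|v\|^4=O(1)$, then*
$$\mathbb E\|M\bar J-v\|^2=\mathbb E\|M\bar J'\|^2+\mathbb E\|v\|^2+o(1).$$

*Proof.* Given $Z$, draw $K=\lceil\log n\rceil$ fresh independent samples from $\mu$. Round their coordinates toward zero to multiples of $1/n$, and call the results $X^1,\dots,X^K$. Each unrounded sample has the same joint law with $(W,Z)$ as $X$ does. So each $X^i$, taken alone, is independent of $W$. Set
$$\tilde J(V,W)=\frac1K\sum_{i=1}^K\big(\mathcal J_k(V,W,X^i)\big)_{d<k\le t}.$$
By (5), $\mathbb E\|\tilde J(W_1,W)-\bar J\|^2=O(1/K+1/n)$, and the same holds for $W'$. Lemma 5 applies to each summand separately, and therefore to the average.

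The vector $\tilde J$ is affine in each weight. Changing weight $e$ by $\delta$ changes $\phi=\|M\tilde J-v\|^2$ by
$$2\delta\langle M\partial_e\tilde J,M\tilde J-v\rangle+\delta^2\|M\partial_e\tilde J\|^2.$$
If $\partial\tilde J$ is the Jacobian with respect to the weights being varied, it follows that
$$\sum_e(\operatorname{osc}_e\phi)^2\le C\,\|\partial\tilde J\|_{\rm op}^2\big(\|M\tilde J-v\|^2+\|\partial\tilde J\|_{\rm HS}^2\big). \tag{8}$$

*Case 1: $\kappa\ge d+1$.* Regard $\tilde J(W_1,W)$ as a function of all of $W$, and apply Lemma 4 with $\Xi=(Z,X^1,\dots,X^K)$. We have $I(W;\Xi)\le n^\lambda$, and $W^u$ is uniform and independent of each $X^i$. By (8) and Lemma 5, replacing $W$ by $W'$ changes $\mathbb E\phi$ by an amount whose square is at most
$$n^{\lambda+o(1)}\big(n^{-d-1}+m^{-1}\big)=o(1).$$
Since $\mathbb E[\bar J'\mid Z]=0$, the claim follows.

*Case 2: $\kappa<d+1$.* We first resample only the open inputs. Let $\Xi$ consist of $Z$, the samples $X^i$, the matrices $W_2,\dots,W_{h+1}$, and all vectors $W_1|_{S_b}X^i|_{S_b}$. Then $\tilde J(V,W)$ is a function of $(V,\Xi)$.

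Each entry of the last vectors has the form $\sum_{a\in A}ak_a/n$ with integers $|k_a|\le n^2$. Hence
$$I(W_1;\Xi)\le n^\lambda+O(m\log^2n).$$
Apply Lemma 4 to replace the first argument of $\tilde J(W_1,W)$ by an independent uniform matrix $V'$. By (8) and Lemma 5, the square of the change in $\mathbb E\phi$ is at most
$$n^{o(1)}(n^\lambda+m)\big(n^{-d-1}+(mn)^{-1}\big)=o(1). \tag{9}$$

For $\beta\subseteq[t]$ with $|\beta|>d$, let $\mathcal H_\beta$ be the space of symmetric $|\beta|$-tensors supported on index tuples with one element in each $S_b$, $b\in\beta$. Let $P_\beta$ be the projection onto it. The vector $\tilde J(V',W)$ lies in the orthogonal sum of these spaces.

Its coordinate at an index set is a multilinear form in the corresponding columns of $V'$, and this form depends only on $\beta$ and $\Xi$. So, given $\Xi$, these coordinates are centered, are uncorrelated for different index sets, and have a variance that depends only on $\beta$. With $\omega_\beta(M)=\|MP_\beta\|_{\rm HS}^2/\dim\mathcal H_\beta$, we obtain
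$$\mathbb E\|M\tilde J(V',W)-v\|^2=\mathbb E\|v\|^2+\sum_\beta\mathbb E\big[\omega_\beta(M)\|P_\beta\tilde J(V',W)\|^2\big].$$
Since $\omega_\beta(M)\le\|M\|_{\rm op}^2$, the estimate (9) also applies to the pair $(\sqrt{\omega_\beta(M)}P_\beta,0)$ in place of $(M,v)$. Undoing the replacement on both sides gives
$$\mathbb E\|M\bar J-v\|^2=\mathbb E\|v\|^2+\sum_\beta\mathbb E\big[\omega_\beta(M)\|P_\beta\bar J\|^2\big]+o(1). \tag{10}$$

The same argument proves (10) for $\bar J'$. It therefore suffices to show that
$$\mathbb E\big[\chi\|P_\beta\bar J\|^2\big]=\mathbb E\big[\chi\|P_\beta\bar J'\|^2\big]+o(1) \tag{11}$$
for every nonnegative $\chi=O(1)$ determined by $Z$. We use downward induction on $k=|\beta|$.

Apply Lemma 2 to the polynomial $P_\beta J_kF_W$. Its approximation has the form $M_\beta\bar J$, with mean squared error at most $C_t\eta$. Here $M_\beta$ is determined by $Z$ and has bounded norm. It equals $P_\beta$ plus a map that acts only on derivatives of order above $k$. Thus (10), applied to $(\sqrt\chi M_\beta,0)$, gives
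$$\begin{aligned}\mathbb E\big[\chi\|P_\beta J_kF_W(X)\|^2\big]={}&\mathbb E\big[\chi\|P_\beta\bar J\|^2\big]+\sum_{|\beta'|>k}\mathbb E\big[\chi\,\omega_{\beta'}(M_\beta)\|P_{\beta'}\bar J\|^2\big]\\&+O(\sqrt\eta)+o(1).\end{aligned}$$
The constant in $O(\sqrt\eta)$ does not depend on $\eta\in(0,1]$. The same identity holds for $W'$, with the same $M_\beta$.

The sums over $\beta'$ in the two identities agree up to $o(1)$ by induction; for $k=t$ they are empty. The left-hand sides agree up to $o(1)$ as well. Indeed, the Efron–Stein inequality, (8) and Lemma 5 give
$$\operatorname{Var}_W\|P_\beta J_kF_W(x)\|^2\le n^{o(1)}(n^{-k}+m^{-1})=o(1)$$
uniformly in $x$. Each of $W$ and $W'$ is independent of $X$, so both squared norms are $o(1)$-close in $L^2$ to the same function of $X$.

The two sides of (11) thus differ by $O(\sqrt\eta)+o(1)$. They do not depend on $\eta$, so (11) follows. ∎

### C. General privacy tradeoff

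**Theorem 2.** *Let $0<\lambda<\min\{d+1,\kappa+1\}$ and $\epsilon>0$. For every sequence of protocols with server leakage at most $n^\lambda$, there are random unit vectors $Y$ with $I(X;Y\mid Q)\le\epsilon n$ such that*
$$\mathbb E(f_W(X)-\hat f)^2\ge\mathbb E\rho_d(\langle X,Y\rangle^2)-o(1).$$

*Proof.* Take $Y$ from Section IV-A. The information bound is (3).

Write $\|g\|_*=(\mathbb E\|g\|_\mu^2)^{1/2}$, and let $\hat F(x)=\mathbb E[F_W(x)\mid Q]$. Since $W$ and $X$ are independent given $Q$, the best estimate of $F_W(X)$ from $(X,Q)$ is $\hat F(X)$. By Lemma 1(ii),
$$\big(\mathbb E(f_W(X)-\hat f)^2\big)^{1/2}\ge\|F_W-\hat F\|_*-\sqrt{\delta_t}-o(1). \tag{12}$$

Fix $\eta$ and take the maps of Lemma 2. Let $\mathcal N\subseteq L^2(\mu)$ be the sum of the ranges of $L_0,\dots,L_d$, so that $\dim\mathcal N=O(n^d)$. Let $\Lambda=I-P_{\mathcal N}$, and define
$$M\big((w_k)_{k>d}\big)=\Lambda\sum_{k>d}L_kw_k,\qquad v=\Lambda\hat F.$$
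The map $M$ has bounded norm, and $\mathbb E\|v\|_\mu^4\le\mathbb EF_W(X)^4=O(1)$. By Lemma 2 and (5), both $\|\Lambda F_W-M\bar J\|_*$ and $\|\Lambda F_{W'}-M\bar J'\|_*$ are at most $C_t\sqrt\eta$. Lemma 6 therefore gives
$$\begin{aligned}\|F_W-\hat F\|_*&\ge\|M\bar J-v\|_*-C_t\sqrt\eta\\&\ge\|M\bar J'\|_*-C_t\sqrt\eta-o(1)\\&\ge\|\Lambda F_{W'}\|_*-2C_t\sqrt\eta-o(1).\end{aligned} \tag{13}$$

Apply $P_{\mathcal N}$ to each coordinate of $\Phi$. The resulting function takes values in a subspace $\mathcal V\subseteq\mathcal H$ that is determined by $Z$ and has dimension at most $\dim\mathcal N$. Since $W'$ is independent of $Z$, Lemma 1(i) yields
$$\|P_{\mathcal N}F_{W'}\|_*\le\|P_{\mathcal N}\Phi\|_*=\|P_{\mathcal N}P_{\mathcal V}\Phi\|_*\le\|P_{\mathcal V}\Phi\|_*.$$
Lemmas 1(ii) and 3 now give
$$\|\Lambda F_{W'}\|_*^2=\|F_{W'}\|_*^2-\|P_{\mathcal N}F_{W'}\|_*^2\ge\mathbb E\rho_d(\langle X,Y\rangle^2)-\delta_t-o(1). \tag{14}$$
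Combine (12)–(14). Let $n\to\infty$, then $\eta\to0$, and then $t\to\infty$. ∎

### D. Optimality of the Taylor protocol

**Theorem 3.** *Let $R>0$, let $\lambda\in(0,\kappa+1)$ be a noninteger, and let $d=\lfloor\lambda\rfloor$. Then*
$$\mathcal E_n(\lambda,R)-D_{d,n}(R)\longrightarrow0.$$
*If instead $\lambda>\kappa+1$, and either $h=1$ or $\kappa\le1$, then $\mathcal E_n(\lambda,R)=0$ for all large $n$.*

*Proof.* For the upper bound, use Theorem 1 with a nearly optimal channel. We have $n^d\log n=o(n^\lambda)$, and $t$ can be taken arbitrarily large.

For the lower bound, apply Theorem 2 to nearly optimal protocols. The resulting $Y$ satisfies $I(X;Y)\le(R+\epsilon)n$, so
$$\mathcal E_n(\lambda,R)\ge D_{d,n}(R+\epsilon)-o(1).$$
Mixing channels shows that $D_{d,n}$ is convex. It takes values in $[0,1]$, and hence $D_{d,n}(R)-D_{d,n}(R+\epsilon)\le\epsilon/R$. Let $\epsilon\to0$.

In the last case the network has $O(n^{\kappa+1})$ weights, and the server can publish all of them. ∎

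The limit is explicit for the following data distributions. Here $H$ is the binary entropy function.

**Theorem 4.** *Let $R,\lambda,d$ be as in the first part of Theorem 3.*

(i) *If $X$ is uniform on the sphere, put $r(q)=-\frac12\log(1-q)$. If $X$ is uniform on $\{\pm1/\sqrt n\}^n$, put $r(q)=1-H\big(\frac{1-\sqrt q}2\big)$. In either case,*
$$\lim_{n\to\infty}\mathcal E_n(\lambda,R)=\inf\big\{\mathbb E\rho_d(q):\ q\text{ random in }[0,1],\ \mathbb Er(q)\le R\big\}.$$

(ii) *Let $X$ be uniform on the sphere and let $0<\alpha<1$. Replace the bound on user leakage by the requirement that the user sends only $\ell=\lfloor\alpha n\rfloor$ linear projections, each in a direction determined by the preceding transcript. Then the optimal error tends to $\rho_d(\alpha)$.*

*Proof.* (i) For every unit vector $y$ and every $q<1$,
$$\Pr(\langle X,y\rangle^2\ge q)\le2\cdot2^{-(n-1)r(q)}. \tag{15}$$
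On the sphere, this holds because each of the two caps has area at most that of a hemisphere of radius $\sqrt{1-q}$. On the cube, it is the Chernoff bound, since concavity of $u\mapsto\ln\cosh\sqrt u$ gives $\mathbb Ee^{\theta n\langle X,y\rangle}\le(\cosh\theta)^n$.

Given a channel, round $\langle X,Y\rangle^2$ down to a value $q$ in a fixed finite grid in $[0,1)$. Apply data processing to the divergence between the law of $(X,Y)$ and the product of its marginals. By (15),
$$I(X;Y)\ge(n-1)\mathbb Er(q)-O(1). \tag{16}$$
The infimum in the statement is convex in $R$, and hence continuous for $R>0$. Refining the grid and using the uniform continuity of $\rho_d$ proves the lower bound.

For the upper bound, we may assume that $q$ takes finitely many values, all below $1$. Draw it independently of $X$. On the sphere, let $Y$ be the normalization of $\sqrt qX+\sqrt{(1-q)/n}\,\zeta$. On the cube, flip each sign independently with probability $(1-\sqrt q)/2$. In both cases $I(X;Y)\le n\mathbb Er(q)$, and $\langle X,Y\rangle^2\to q$ in probability.

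(ii) We may take the directions to be orthonormal, adding directions if some are redundant. Write $X=X'+X''$, where $X'$ is the projection onto their span. By rotational invariance, $\|X'\|^2\to\alpha$ in probability. Also, given $Q$, the vector $X''$ is uniform on a sphere in the orthogonal complement.

Take $Y$ from Theorem 2, and apply the argument for (16) in that complement, conditionally on $Q$. Since $r(q)\ge q/2$, we get
$$\mathbb E\langle X'',Y\rangle^2\le\frac{2\epsilon}{1-\alpha}+o(1).$$
Moreover, $|\langle X,Y\rangle|\le\|X'\|+|\langle X'',Y\rangle|$. Letting $\epsilon\to0$ gives the lower bound $\rho_d(\alpha)$. To attain it, the user sends the first $\ell$ coordinates, and the Taylor protocol is run with $Y=X'/\|X'\|$. ∎

**Example.** Take one hidden ReLU layer of width $n$, with $\sigma(u)=\sqrt2\max\{u,0\}$, and spherical data. The kernel is
$$\xi(q)=\tfrac1\pi\big(\sqrt{1-q^2}+q(\pi-\arccos q)\big)$$
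by [4]. Hence $\rho_0=1-\xi$ and $\rho_1(q)=\frac1\pi\big(\arccos q-\sqrt{1-q^2}\big)$. For $d=0,1$, the function $(1-q)|\rho_d'(q)|$ is decreasing. So $\rho_d(1-2^{-2R})$ is convex in $R$, and it equals the limiting error. When the user leaks one bit per feature, the optimum is as follows.

| Server leakage $n^\lambda$ | Limiting optimal error |
|---|---|
| $0<\lambda<1$ | $\rho_0(3/4)\approx0.212$ |
| $1<\lambda<2$ | $\rho_1(3/4)\approx0.0195$ |
| $\lambda>2$ | $0$ |

**Remark.** If $0<\xi^{(d+1)}(1)<\infty$, then $\rho_d(q)$ is within constant factors of $(1-q)^{d+1}$. For spherical data, a small error $D$ then requires $\frac1{2(d+1)}\log\frac1D+O(1)$ bits per feature from the user. To leading order, passing $d$ powers of $n$ in server leakage divides the user's leakage by $d+1$.

## V. Conclusion and future work

For uniformly random quantized networks, and below the cost of publishing the first layer, private inference reduces to lossy compression of the data. The server's budget selects a Taylor order, and the kernel supplies the distortion measure.

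Three ranges are not settled here. The first is leakage of order $n^d$ for an integer $d$, where the error moves from one plateau to the next. The second is leakage of order $mn$, the scale of the protocols in [7]. The third is $\kappa+1<\lambda\le2\kappa$ for deep networks with $\kappa>1$, where the server can publish the first layer and may still be unable to publish the rest. Our results also assume the uniform weight distribution of [7] and squared error. Extensions to trained weights and to classification error remain open.

## References

[1] Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar, "An information statistics approach to data stream and communication complexity," *J. Comput. Syst. Sci.*, 2004.

[2] F. Camilli, D. Tieplova, E. Bergamin, and J. Barbier, "Information-theoretic reduction of deep neural networks to linear models in the overparametrized proportional regime," arXiv:2505.03577.

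[3] R. Y. Chen, A. Gittens, and J. A. Tropp, "The masked sample covariance estimator: An analysis using matrix concentration inequalities," *Information and Inference*, 2012.

[4] Y. Cho and L. K. Saul, "Kernel methods for deep learning," *NIPS*, 2009.

[5] H. Cui, F. Krzakala, and L. Zdeborová, "Bayes-optimal learning of deep random networks of extensive-width," arXiv:2302.00375.

[6] A. Daniely, R. Frostig, and Y. Singer, "Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity," *NIPS*, 2016.

[7] Z. Deng, V. Ramkumar, R. Bitar, and N. Raviv, "Private inference in quantized models," arXiv:2311.13686.

[8] Z. Deng and N. Raviv, "Approximate private inference in quantized models," arXiv:2305.03801.

[9] K. Donhauser, M. Wu, and F. Yang, "How rotational invariance of common kernels prevents generalization in high dimensions," arXiv:2104.04244.

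[10] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, 2022.

[11] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Relat. Fields*, 2020.

[12] B. Ghorbani, S. Mei, T. Misiakiewicz, and A. Montanari, "Linearized two-layers neural networks in high dimension," arXiv:1904.12191.

[13] R. Gilad-Bachrach et al., "CryptoNets: Applying neural networks to encrypted data with high throughput and accuracy," *ICML*, 2016.

[14] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," *STOC*, 2019.

[15] E. Kushilevitz, "Privacy and communication complexity," *SIAM J. Discrete Math.*, 1992.

[16] T. Liang and H. Tran-Bach, "Mehler's formula, branching process, and compositional kernels of deep neural networks," *J. Amer. Statist. Assoc.*, 2022.

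[17] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, 1986.

[18] N. Raviv, R. Bitar, and E. Yaakobi, "Information theoretic private inference in quantized models," *ISIT*, 2022.

[19] A. Xu and M. Raginsky, "Information-theoretic analysis of generalization capability of learning algorithms," *NIPS*, 2017.

## Appendix: Omitted proofs

*Proof of Lemma 1.* Apply Khintchine's inequality one layer at a time. It shows that the entries of all $z_l$ and $u_T$ have bounded moments of every order.

Consider a branching process run for $h$ generations, in which a node has $r$ children with probability $\sigma_r^2$. It has $p$ inputs, that is, nodes in the last generation, with probability $c_p$. Label its neurons independently, giving label $b$ probability $|S'_b|/m$.

(i) Write $F_W(x)=\sum_I\Psi_I\prod_{i\in I}x_i$, where $I$ meets each $S_b$ at most once. Expand all matrix products. Different trees, or different choices of indices, give different nonconstant multilinear monomials in the weights, and such monomials are orthonormal. Hence the $\Psi_I$ are centered and uncorrelated, and
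$$\mathbb E\Psi_I^2=\sum_T\gamma_T^2\prod_{\text{neurons }v}\frac{|S'_{b(v)}|}m.$$
Here $b(v)$ is the label of $v$, and the sum is over trees whose input labels are the blocks met by $I$.

Each labeled tree has $\prod_vr_v!$ orderings of its children. So, with $p=|I|$, the sum equals $p!$ times the probability that the process has $p$ inputs and distinct neuron labels in each level. Thus $\mathbb E\Psi_I^2\le p!\,c_p$.

Give $\psi_W$ the coordinate $\Psi_I/(p!\sqrt{c_p})$ at each ordering of $I$, or $0$ if $c_p=0$. Set its other coordinates to $0$. Then $F_W=\langle\psi_W,\Phi\rangle$. The nonzero eigenvalues of the covariance of $\psi_W$ are of the form $\mathbb E\Psi_I^2/(p!c_p)\le1$. Finally, each coordinate is a sum of polynomially many bounded terms.

(ii) Fix a sequence of unit vectors $x$ with $\|x\|_\infty\to0$, and pass to a subsequence on which each $\pi_b(x)$ has a limit $\pi_b$. Let $\nu_T$ be the product of $1/t$ over the neurons of $T$ and of $\pi_{b(v)}$ over its inputs $v$.

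Given $W_1,\dots,W_l$, the rows of the array $(z_{l+1},(u_T)_{T\text{ of level }l})$ are independent and identically distributed. We claim that their conditional covariance converges in $L^1$ to the one given by
$$\mathbb Ez^2=1,\qquad \mathbb Ezu_T=\gamma_T\nu_T,\qquad \mathbb Eu_Tu_{T'}=\nu_T\mathbf 1_{T=T'}. \tag{17}$$
We also claim that their conditional law converges weakly, in probability, to the centered Gaussian with this covariance.

The second claim follows from the first by Lindeberg's theorem. Indeed, each row is linear in independent weights, and the largest coefficient tends to zero in probability. This follows from $\|x\|_\infty\to0$ when $l=0$, and from the moment bounds otherwise.

For $l=0$, (17) is immediate. For $l\ge1$, the conditional covariances are
$$\frac1m\sum_j\sigma(z_{l,j})^2,\qquad \frac1m\sum_{j\in S'_b}\sigma(z_{l,j})\prod_iu_{T_i,j},\qquad \frac1m\sum_{j\in S'_b\cap S'_{b'}}\prod_iu_{T_i,j}\prod_iu_{T'_i,j}.$$
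By Chebyshev's inequality and the induction hypothesis, they converge in $L^1$ to the corresponding Gaussian expressions. The moment bounds supply uniform integrability, and the discontinuities of $\sigma$ have Gaussian measure zero. In the limit, the variables attached to distinct trees are independent, and Wick's formula gives
$$\mathbb E\Big[\sigma(z)\prod_{i=1}^ru_{T_i}\Big]=\sqrt{r!}\,\sigma_r\prod_{i=1}^r\mathbb E[zu_{T_i}].$$
This proves (17).

At $l=h$ we obtain $\mathbb Ef_W(x)^2\to1$. Both $\mathbb Ef_W(x)F_W(x)$ and $\mathbb EF_W(x)^2$ tend to $\sum_T\gamma_T^2\nu_T$. This sum is the probability that the branching process has distinct labels in every level, when neurons are labeled uniformly and inputs are labeled according to $(\pi_b)$. Since $\sum_b\pi_b^2\ge1/t$, for every $N$ it is at least
$$1-\Pr(\text{more than }N\text{ nodes})-N^2\sum_b\pi_b^2.$$

The sequence $x$ was arbitrary, $\|X\|_\infty\to0$ in probability, and all the second moments are uniformly bounded. We may therefore average over $X$. By (1), the claim holds with
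$$\delta_t=\inf_N\big(\Pr(\text{more than }N\text{ nodes})+N^2/t\big).$$
This tends to zero because the process is almost surely finite. ∎

*Proof of Lemma 4.* For $S\subseteq[N]$, let $V^S$ agree with $V$ on $S$ and with $V'$ elsewhere. Put $\alpha(S)=\mathbb E\phi(V^S,\Xi)$ and $\iota(S)=I(V|_S;\Xi)$.

Let $e\notin S$, and condition on $\Xi$ and on the entries of $V^S$ other than $e$. The entry $V'_e$ is still uniform. The expected divergence of the conditional law of $V_e$ from uniform is $\iota(S\cup\{e\})-\iota(S)$. Pinsker's inequality and Cauchy–Schwarz give
$$|\alpha(S\cup\{e\})-\alpha(S)|^2\le\big(\iota(S\cup\{e\})-\iota(S)\big)\,\mathbb E\big(\operatorname{osc}_e\phi(V^S,\Xi)\big)^2.$$

Let $S_u$ contain each index independently with probability $u$. For any set function $\theta$,
$$\frac{d}{du}\mathbb E\theta(S_u)=\sum_e\mathbb E\big[\theta(S_u\cup\{e\})-\theta(S_u\setminus\{e\})\big].$$
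Since $\operatorname{osc}_e\phi$ does not depend on entry $e$, another use of Cauchy–Schwarz gives
$$\Big|\frac d{du}\mathbb E\alpha(S_u)\Big|^2\le\frac d{du}\mathbb E\iota(S_u)\cdot\mathbb E\sum_e\big(\operatorname{osc}_e\phi(V^u,\Xi)\big)^2.$$
Integrate over $[0,1]$ and apply Jensen's inequality. ∎

*Proof of Lemma 5.* We use the matrix Rosenthal inequality [3, Thm. A.1]. For independent positive semidefinite $N\times N$ matrices $\Delta_j$ and $p\ge1$, it gives
$$\Big(\mathbb E\Big\|\sum_j\Delta_j\Big\|_{\rm op}^p\Big)^{1/p}\le C_p\Big(\Big\|\sum_j\mathbb E\Delta_j\Big\|_{\rm op}+\log(2N)\big(\mathbb E\max_j\|\Delta_j\|_{\rm op}^p\big)^{1/p}\Big). \tag{18}$$

Up to index permutations, $\mathcal J_k$ is a fixed finite linear combination of tensors $n^{-k/2}\Theta$, where $\Theta$ comes from one tree with $k$ open inputs. It suffices to treat one such $\Theta$.

Attach an extra edge to the root, carrying its block of $W_{h+1}$. Every edge $e$ now carries a block $\Omega_e$ of weights. This block is taken from $V$ if $e$ leads to an open input, and from $W$ otherwise. Labels within a level are distinct, so the blocks occupy disjoint positions. They are therefore independent and uniform.

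For a neuron $v$ and an edge $e$ at $v$, orient $\Omega_e$ so that its rows are indexed by the block of $v$. Define matrices $\Gamma_{v,e}$ and $U_{v,e}$ recursively. First,
$$\Gamma_{v,e}=\begin{cases}1,&e\text{ is the extra edge},\\ x|_{S_b},&e\text{ leads to a closed input labeled }b,\\ I_{|S_b|},&e\text{ leads to an open input labeled }b,\\ m^{-1/2}U_{v',e},&e\text{ leads to a neuron }v'.\end{cases}$$
Second, $U_{v,e}$ is the row-wise Kronecker product of the matrices $\Omega_{e'}\Gamma_{v,e'}$, over the edges $e'\ne e$ at $v$. The empty product is an all-ones column. For every pair $(v,e)$, after arranging the indices of $\Theta$ as a matrix,
$$\Theta=m^{-1/2}\,U_{v,e}^\top\,\Omega_e\,\Gamma_{v,e}. \tag{19}$$

We claim that if $U_{v,e}$ has $N$ columns, then its entries are $\prec1$ and $\|U_{v,e}\|_{\rm op}^2\prec m+N$. This implies that a matrix $\Gamma_{v,e}$ with $N$ columns has column norms $\prec1$ and $\|\Gamma_{v,e}\|_{\rm op}^2\prec1+N/m$.

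We prove the claim by induction, adding one Kronecker factor at a time. It holds for the all-ones column. Suppose that $U$ and $\Gamma$ satisfy these bounds, with $N_1$ and $N_2$ columns. Let $U'$ be the row-wise Kronecker product of $U$ and $\Omega\Gamma$, where $\Omega$ is independent of $(U,\Gamma)$. By Khintchine's inequality, the entries of $U'$ are $\prec1$. Given $(U,\Gamma)$, its rows are independent and
$$\mathbb E[U'^\top U'\mid U,\Gamma]=U^\top U\otimes\Gamma^\top\Gamma.$$
The norm of this matrix is $\prec(m+N_1)(1+N_2/m)\le4(m+N_1N_2)$. The squared row norms of $U'$ are $\prec N_1N_2$. Now (18) proves the claim.

Return to (19), and let $U=U_{v,e}$ and $\Gamma=\Gamma_{v,e}$ have $N_1$ and $N_2$ columns, so that $N_1N_2\le n^k$. By Khintchine's inequality, the entries of $\Theta$ are $\prec1$, and hence $\|n^{-k/2}\Theta\|\prec1$.

The Jacobian of $n^{-k/2}\Theta$ with respect to $\Omega_e$ is $(mn^k)^{-1/2}U^\top\otimes\Gamma^\top$. Its squared Hilbert–Schmidt norm is $\prec mN_1N_2/(mn^k)\le1$. Its squared operator norm is
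$$\prec\frac{m+N_1N_2}{mn^k}\le n^{-k}+\frac1m.$$
If $e$ leads to an open input, then $\Gamma$ is an identity matrix and $N_1\le n^{k-1}$. The last bound then improves to
$$\frac{m+n^{k-1}}{mn^k}=n^{-k}+\frac1{mn}.$$
Summing over the edges at open inputs gives the bounds for $\partial_V$. Summing over all edges, with $V=W_1$, gives the bounds for $\partial_W$. ∎
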